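# A SHORT CONVERGENCE PROOF FOR A CORRECTED INTERIOR-POINT ALGORITHM FOR ECONOMIES WITH INCOMPLETE ASSET MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Esteban-Bravo (2004) proposed a Gauss-Newton interior-point algorithm for general equilibrium models with incomplete markets (GEI), and stated that it converges globally and quadratically under four regularity and boundedness assumptions. We show that these assumptions imply neither conclusion. We then change the barrier update, omit a line-search test that can stall, and give a short, self-contained proof under the same assumptions. A subsequence of the iterates always converges to a Karush-Kuhn-Tucker point of the least-squares problem. If the iterates accumulate at an equilibrium and the Armijo constant is below 1/2, the whole primal-dual sequence converges Q-quadratically. When no equilibrium is approached, no barrier update can guarantee that the whole sequence converges to a Karush-Kuhn-Tucker point.

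**Keywords:** Incomplete markets, computation of equilibria, interior-point methods, Gauss-Newton method.

**JEL classification:** C63; C68.

## 1 Introduction

Equilibria of economies with incomplete asset markets solve a nonlinear system $H(z)=0$ in which some of the unknowns are bounded. They have usually been computed by following a homotopy path, as in Brown et al. (1996) and Schmedders (1998). Esteban-Bravo (2004), hereafter EB, instead minimizes $\frac12\|H\|^2$ by a primal-dual barrier method that ignores the second derivatives of $H$. Her main result has two parts: the iterates converge to a point satisfying the optimality conditions (Theorem 11), and the rate is Q-quadratic (Theorem 13). We refer throughout to the working paper, and have not compared it with the journal version of 2008.

The analysis in EB draws on three other papers. It takes bounds on the multipliers from Yamashita (1998), the limit in the barrier parameter from Akrotirianakis and Rustem (2000), and a steplength estimate from Yamashita and Yabe (1996). The first of these rests on a safeguard that confines the multipliers to a box. Recent work on bound constraints also appeals to such a safeguard to cover primal-dual methods (Curtis et al., 2023, Remark 2.2; Dezfulian and Wächter, 2024, Section 3). Global and fast local convergence are known for related but different algorithms; see Bakhtiari and Tits (2003) and Kanzow and Klug (2005).

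The result of EB cannot be proved as printed, because it fails for maps $H$ that satisfy all of its assumptions. We prove a corrected version with the same assumptions, search direction, merit function and ratio tests. There are three differences.

1. The barrier update of EB can give a linear rate (Example 1) or a cycle (Example 2). We use $\mu_k=\min\{\mu_{k-1},r_k^2\}$, where $r_k$ is the Karush-Kuhn-Tucker (KKT) residual.
2. We omit a curvature test that can prevent the line search from ending, although the proof also covers that test whenever the searches do end. For the rate we take the Armijo constant below $1/2$, as EB does in her computations.
3. We obtain convergence of the whole sequence, and the rate, when the iterates accumulate at an equilibrium. Otherwise we obtain a subsequence converging to a KKT point. No barrier update removes this restriction (Example 3).

The proof consists of two lemmas and invokes nothing beyond compactness and Taylor's formula. The main saving is the observation that the Newton equations themselves keep the multipliers bounded, so no safeguard is needed. Moreover, the single inequality $\mu_k\le r_k^2$ both forces $\mu_k$ to zero and yields the rate. There are no inner and outer loops, no fraction-to-the-boundary parameters, and no estimates for the inverse of the primal-dual matrix.

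The remaining ingredients are known. The barrier framework is that of Fiacco and McCormick (1968), and the line-search estimates are textbook material (Nocedal and Wright, 1999). Barrier parameters of the order of the squared residual come from the local theory of El-Bakry et al. (1996) and Yamashita and Yabe (1996). Updates at every iteration are studied by Nocedal et al. (2005) and Armand et al. (2008). We shift the barrier so that it is monotone in $\mu$, as in Curtis et al. (2023, Lemma 3.1).

Section 2 recalls the equilibrium system, and Section 3 states the algorithm. Section 4 gives the counterexamples and Section 5 concludes. The convergence proof is in Appendix A, which is independent of the examples.

## 2 The GEI model

Consumers trade goods in an initial state $s=0$ and in future states $s=1,\dots,S$, at spot prices $p_s$. Assets are bought at prices $q$, and a portfolio $\theta_i$ delivers the bundle $A_s\theta_i$ in state $s$. Consumer $i$ has utility $u_i$, endowment $\bar x_i$ and consumption $x_i$. With $\delta_{is}$ the reciprocal of the marginal utility of income, the equilibrium conditions used by EB are

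$$
\begin{gathered}
\delta_{is}\nabla_{x_{is}}u_i(x_i)=p_s,\qquad \sum_{s\ge1}\frac{\delta_{i0}}{\delta_{is}}A_s^Tp_s=q,\\
p_0\cdot(x_{i0}-\bar x_{i0})+q\cdot\theta_i=0,\qquad p_s\cdot(x_{is}-\bar x_{is}-A_s\theta_i)=0\quad(s\ge1),\\
\sum_i(x_i-\bar x_i)=0,\qquad \sum_i\theta_i=0 .
\end{gathered}
$$

For $s\ge1$, multiplying $p_s$ and all the $\delta_{is}$ by a common factor preserves solutions. Prices must therefore be normalized if the Jacobian is to have full column rank. To accommodate this, we allow more equations than unknowns.

We write the system as $H(z)=0$, where $z$ ranges over a closed box $\Omega\subset\mathbb R^n$ with nonempty interior. Each variable may have two, one or no finite bounds. An *equilibrium* means a zero of $H$ in $\Omega$. As in EB, the convergence analysis makes no further use of the economic structure.

## 3 An interior-point algorithm

Let $y=y(z)=Ez-b$ list the distances from $z$ to its finite bounds. Each row of $E$ is plus or minus a unit vector, and $\Omega=\{z:y(z)\ge0\}$. For the bounds $z\ge0$ we simply have $E=I$ and $y=z$. Write $Y=\operatorname{diag}(y)$ and $W=\operatorname{diag}(w)$, and let $e$ be the vector of ones. With $J$ the Jacobian of $H$, set

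$$f=\tfrac12\|H\|^2,\qquad g=\nabla f=J^TH,\qquad B=J^TJ .$$

A pair $(z,w)$ with $z\in\Omega$ and $w\ge0$ is a *KKT point* if the residual

$$r(z,w)=\big\|\,(g-E^Tw,\;Yw)\,\big\|_\infty$$

vanishes. The merit function is $m_\mu(z)=f(z)-\mu\sum_i\log y_i(z)$, with the value $+\infty$ on the boundary of $\Omega$.

Denote the primal direction by $d$, and the multiplier after a full step by $\hat w=w+\Delta w$. The Gauss-Newton system of EB then reads

$$E^T\hat w=g+Bd, \tag{1}$$

$$Y\hat w=\mu e-WEd. \tag{2}$$

Eliminating $\hat w$ gives

$$Kd=-\nabla m_\mu(z),\qquad K=B+E^TY^{-1}WE\succeq B. \tag{3}$$

### 3.1 The algorithm

**Step 1.** Choose $\rho\in(0,1)$, $\mu_{-1}\in(0,1)$, an interior point $z_0$, and $w_0\ge0$.

**Step 2.** For $k=0,1,\dots$, do the following.

- **Step 2.1.** Put $r_k=r(z_k,w_k)$ and
$$\mu_k=\min\{\mu_{k-1},\,r_k^2\}. \tag{4}$$
- **Step 2.2.** Solve (1) and (2) at $(z_k,w_k,\mu_k)$ for $(d_k,\hat w_k)$.
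- **Step 2.3.** Start from the largest $\alpha\le1$ with $z_k+\alpha d_k\in\Omega$, and halve it until
$$m_{\mu_k}(z_k+\alpha d_k)\le m_{\mu_k}(z_k)+\rho\,\alpha\,\nabla m_{\mu_k}(z_k)^Td_k. \tag{5}$$
Call the result $\alpha_k$, and put $z_{k+1}=z_k+\alpha_kd_k$.
- **Step 2.4.** Put $w_{k+1}=(1-\beta_k)w_k+\beta_k\hat w_k$, with the largest $\beta_k\in[0,1]$ for which $w_{k+1}\ge0$.

We study the iteration without a stopping test. If $r_k=0$, then $w_k$, $g(z_k)$ and $\mu_k$ all vanish, and the sequence is constant from then on.

### 3.2 Comparison with the original algorithm

In place of (4), the step-by-step algorithm of EB sets

$$\mu_k=\gamma\,y(z_k)^Tw_k/\nu, \tag{6}$$

where $\nu$ is the number of bounds and $\gamma\in[0,1)$. It also continues halving until, in addition to (5),

$$|\nabla m_{\mu_k}(z_k+\alpha d_k)^Td_k|\le\eta\,|\nabla m_{\mu_k}(z_k)^Td_k|, \tag{7}$$

where $\rho<\eta<1$. The recommended values are $\gamma=0.1$, $\rho=10^{-4}$ and $\eta=0.9$.

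Halving need not achieve (7). Take $H(z)=z+100$ on $z\ge0$, with $z_0=w_0=1$ and $\mu_0=0.1$. The interior trial points lie in $[\frac12,1)$, where $m_{\mu_0}'\ge100.3$, whereas $0.9\,m_{\mu_0}'(1)<91$. This is why we omit the test. Remark 8 covers the case in which it is retained.

## 4 Numerical examples

The maps below are not derived from particular economies. They satisfy the assumptions A.1 to A.4 of EB, which are listed in Appendix A. The first two examples run the original algorithm, with (6) and (7), $\rho=10^{-4}$ and $\eta=0.9$.

**Example 1** ***The original update converges linearly.***

Let $H(z)=z-1$ on $z\ge0$, and let $0<\gamma<1$. The only KKT point is $(1,0)$. At a point with $z=1+w$ and $w>0$, equations (1), (2) and (6) give

$$z+d=1+\hat w,\qquad \hat w=w\,\frac{w+\gamma z}{w+z}.$$

Both $K$ and $m_\mu''$ equal $1+O(w)$, so the unit step passes (5) and (7) when $w$ is small. Starting from $(1+w_0,w_0)$ with any small $w_0>0$, we therefore have $w_k\to0$ and $w_{k+1}/w_k\to\gamma$.

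Theorem 13 of EB also requires $\mu_k$ to be at most a multiple of the residual of the perturbed KKT conditions. This holds, because one component of that residual is $z_kw_k-\mu_k=(1/\gamma-1)\mu_k$. Its hypotheses are thus met, and its conclusion fails.

The effect is general. For any $H$, (2) and (6) give $y^T\hat w=\gamma y^Tw-w^TEd$. Near an interior equilibrium where $J$ has full rank, each step therefore retains at least a fraction $\gamma-o(1)$ of $y^Tw$.

**Example 2** ***The original update can cycle.***

Let $\gamma=3/4$ and $c=101.6$. On $z\ge0$ take a smooth $H$ with $H'>0$, affine outside $[1,6]$, such that

$$H(2)=-200,\quad H(3)=c-\tfrac2c,\quad H(4)=101.625,\quad H(5)=200,\quad H'(3)=\tfrac1c,\quad H'(4)=\tfrac18 .$$

Such a function exists because the prescribed values increase and the prescribed slopes are positive. Its only KKT point is its zero, which lies in $(2,3)$. We have $g(3)=1-2/c^2$, $g(4)=12+45/64$ and $f(4)-f(3)\approx4.54$. Table 1 follows by substitution in (1) and (2).

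| $(z,w)$ | $\mu$ | $d$ | $\hat w$ | Rejected by (5) | Accepted | Change in $m_\mu$ | $m_\mu'$ before, after |
|---|---|---|---|---|---|---|---|
| $(3,12)$ | $27$ | $2$ | $1$ | $5$ | $4$ | $-3.23$ | $-8.00,\ 5.95$ |
| $(4,1)$ | $3$ | $-45$ | $12$ | $0,\ 2$ | $3$ | $-3.68$ | $11.95,\ 0.00$ |

Table 1: A cycle of the original algorithm. Only the last two columns are rounded.

Both accepted steps satisfy (5) and (7). The iterates alternate forever between two points that are not KKT points, although an equilibrium exists. This contradicts Theorem 11 of EB.

**Example 3** ***Away from equilibria, no update ensures convergence to a KKT point.***

We adapt the spiral valley of Curry (1944); see also Absil et al. (2005). For $v\in\mathbb R^2$ with polar angle $\vartheta$, put $\tau=1-|v|^2$ and

$$\varphi(v)=c\,\tau^8\big(2+|v|^4\sin(1/\tau-\vartheta)\big)\quad\text{if }|v|<1,\qquad \varphi(v)=0\quad\text{otherwise}.$$

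This function is $C^3$, and $\nabla\varphi=O(\tau^6)$. Choose $c>0$ so that $\|\nabla^2\varphi\|\le1/4$. Wherever $0<|v|<1$ and $\partial_\vartheta\varphi=0$, the radial derivative is

$$c\tau^7\big[-16|v|(2\pm|v|^4)\pm4|v|^3\tau\big]<0.$$

Hence the origin is the only critical point in the open disc, and it is the unique maximizer.

Let $\sigma$ be the inverse stereographic projection of $\mathbb R^2$ into the unit sphere of $\mathbb R^3$. Define

$$P(v)=\sqrt{1+2\varphi(v)}\;\sigma(v),\qquad H(t,v)=tP(v),\qquad 1\le t\le2,\quad v\in\mathbb R^2.$$

The Jacobian is square and nonsingular, A.1 holds, and $f=t^2(\frac12+\varphi)$. The KKT points have $t=1$ and $\nabla\varphi(v)=0$, and they are strictly complementary.

Start with $0<|v_0|<1$. Allow *any* $\mu_k\ge0$, $w_k\ge0$ and $\alpha_k\in[0,1]$ that keep $1<t_k<2$. On the unit disc, $G=P'^TP'\succeq\sigma'^T\sigma'\succeq I$. Write $d=(\Delta t,\Delta v)$ and $\xi=t+\Delta t$. Since $P'^TP=\nabla\varphi$, system (3) becomes

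$$\Delta v=-\frac{\xi}{t}\,G^{-1}\nabla\varphi,\qquad (\kappa+D)\,\xi=Dt+\frac{\mu}{t-1}-\frac{\mu}{2-t},$$

where $\kappa=|P|^2-\nabla\varphi^TG^{-1}\nabla\varphi>0$ and $D=e^TY^{-1}w\ge0$. Thus

$$v_{k+1}=v_k-\lambda_kG_k^{-1}\nabla\varphi(v_k),\qquad \lambda_k=\frac{\alpha_k\xi_k}{t_k}=\alpha_k+\frac{t_{k+1}-t_k}{t_k}\in[-2,2].$$

Each step is at most half the distance from $v_k$ to the critical set of $\varphi$. So $0<|v_k|<1$ for all $k$, and A.3 and A.4 hold. If $t_k\le3/2$, then $\lambda_k\ge0$, and the bound on $\nabla^2\varphi$ gives $\varphi(v_{k+1})\le\varphi(v_k)$.

Suppose that the iterates converge to a KKT point. Then $t_k\to1$, so $\varphi(v_k)$ is eventually nonincreasing. The limit of $v_k$ is therefore not the origin, and must lie on the unit circle. Choose the angles $\vartheta_k$ so that they converge. Since the steps are $O(\tau_k^6)$, the phase $1/\tau_k-\vartheta_k$ tends to infinity with increments tending to zero. Let $j$ and $k$ be the first indices at which it exceeds $2\pi\ell-\pi/2$ and $2\pi\ell+\pi/2$, respectively. As the integer $\ell$ tends to infinity, we have $j<k$, $\tau_k/\tau_j\to1$ and $\varphi(v_k)/\varphi(v_j)\to3$. This contradicts monotonicity.

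The rate also fails away from equilibria. Replace $\varphi$ by a small smooth nonnegative function, supported in the disc and equal to $c|v|^4$ near the origin. The steps there are $O(|v_k|^3)$, so convergence to the KKT point with $v=0$ cannot even be linear.

## 5 Summary and conclusions

With the update (4) and Armijo backtracking, the algorithm always has a KKT limit point under assumptions A.1 to A.4. For $\rho<1/2$, either $\|H(z_k)\|$ is eventually bounded away from zero, or the whole sequence converges Q-quadratically to an equilibrium. The second alternative always holds if every KKT point is an equilibrium. We do not claim that the mere existence of an equilibrium ensures that it is found.

## 6 Appendix A. Convergence properties of the algorithm

We use the four assumptions of EB. She does not specify where the inequalities in A.3 are imposed. We need them only at the iterates, which is where she applies them.

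**A.1.** $H$ has Lipschitz continuous second derivatives on $\Omega$.

**A.2.** Every KKT point satisfies $y(z)+w>0$.

**A.3.** $J$ has full column rank at every KKT point, and $M^{-1}I\preceq B(z_k)\preceq MI$ for some $M>0$ and all $k$.

**A.4.** The sequence $\{z_k\}$ is bounded.

By (3) and A.3, the direction $d_k$ exists and satisfies

$$\|d_k\|^2\le-M\,\nabla m_{\mu_k}(z_k)^Td_k. \tag{8}$$

It is thus zero or a descent direction, so the halving in Step 2.3 ends. By A.4 there is an $R$ exceeding every $y_i(z_k)$. Put

$$V_k=f(z_k)+\mu_k\sum_i\log\frac{R}{y_i(z_k)} .$$

The logarithms are positive and $\mu_{k+1}\le\mu_k$. Hence (5) and (8) give

$$0\le f(z_{k+1})\le V_{k+1}\le V_k-\frac{\rho}{M}\,\alpha_k\|d_k\|^2. \tag{9}$$

The first lemma applies to any nonincreasing barrier parameters, whether or not they come from (4). In particular it covers a fixed $\mu$, which is the case treated in Theorem 10 of EB.

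**Lemma 4** *Assume A.1, A.3 and A.4. If $\mu_k$ is nonincreasing with limit $\bar\mu>0$, then*

$$g(z_k)-E^Tw_k\to0\qquad\text{and}\qquad Y_kw_k\to\bar\mu e .$$

**Proof.** *The directions tend to zero.* By (9), $\bar\mu\log(R/y_i(z_k))\le V_0$ for all $i$ and $k$. So the $z_k$ lie in a compact subset of the interior of $\Omega$, and the $d_k$ are bounded by (8). Hence, for some $a\in(0,1]$, all the segments $z_k+[0,a]d_k$ lie in a compact subset of the interior. On that set $\|\nabla^2m_{\mu_k}\|\le L$, with $L>0$ independent of $k$. For $0\le\alpha\le a$, Taylor's formula and (8) give

$$m_{\mu_k}(z_k+\alpha d_k)-m_{\mu_k}(z_k)\le\alpha\big(1-\tfrac12\alpha LM\big)\nabla m_{\mu_k}(z_k)^Td_k .$$

Thus (5) holds whenever $\alpha\le a'=\min\{a,\,2(1-\rho)/(LM)\}$. The first trial step is at least $a$, so $\alpha_k\ge a'/2$. Now (9) yields $d_k\to0$.

*The multipliers are bounded.* By (1), $E^T\hat w_k$ is bounded. For a variable with one bound, this bounds the corresponding entry of $\hat w_k$. For a variable with two bounds, it bounds the difference of the two entries. One of those two has $(Ed_k)_i\ge0$, and is at most $\mu_k/y_i(z_k)$ by (2). In all cases $\hat w_k$ is bounded above. Since $w_{k+1}$ is nonnegative and is a convex combination of $w_k$ and $\hat w_k$, the sequence $w_k$ is bounded.

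*Passing to the limit.* Equation (2) now gives $Y_k\hat w_k\to\bar\mu e$. So for large $k$ we have $\hat w_k>0$, and therefore $w_{k+1}=\hat w_k$. Equation (1) gives $g(z_k)-E^T\hat w_k\to0$. Since $z_{k+1}-z_k\to0$, we may replace $z_k$ by $z_{k+1}$ in both limits. ■

The update (4) rules out a positive limit, and this gives global convergence.

**Theorem 5** *Under A.1, A.3 and A.4, the algorithm of Section 3.1 satisfies $\mu_k\to0$ and $\liminf r_k=0$. Every subsequence of $(z_k,w_k)$ along which $r_k\to0$ is bounded, and its limit points are KKT points.*

**Proof.** Let $\bar\mu=\lim\mu_k$, so that $\bar\mu<1$. If $\bar\mu>0$, then (4) and Lemma 4 give

$$\bar\mu\le\limsup r_k^2\le\bar\mu^2,$$

which is impossible. Hence $\mu_k\to0$, and $\inf r_k=0$ by (4). A zero residual stays zero, so $\liminf r_k=0$.

Along a subsequence with $r_k\to0$, the vectors $z_k$, $E^Tw_k$ and $Y_kw_k$ are bounded. This bounds $w_k$, because a variable with two bounds is at least half their separation away from one of them. The last assertion follows from the continuity of $r$. ■

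For the rate, it is enough to examine one iteration near an equilibrium.

**Lemma 6** *Assume A.1 and $\rho<1/2$. Let $z^*$ be an interior equilibrium at which $J$ has full column rank, and put $\epsilon_k=\|z_k-z^*\|+\|w_k\|$. There are $\bar\epsilon,C>0$, independent of $k$ and of the starting data, such that $\epsilon_k\le\bar\epsilon$ implies that iteration $k$ is well defined and $\epsilon_{k+1}\le C\epsilon_k^2$.*

**Proof.** We drop the index $k$. Taylor's formula gives $H=J(z-z^*)+O(\epsilon^2)$, so $g=B(z-z^*)+O(\epsilon^2)$. Hence $r=O(\epsilon)$, and $\mu=O(\epsilon^2)$ by (4). The matrix $K=B+O(\epsilon)$ is uniformly positive definite for small $\epsilon$, and $\nabla m_\mu(z)=K(z-z^*)+O(\epsilon^2)$. Equations (3) and (2) now give, in turn,

$$z+d-z^*=O(\epsilon^2),\qquad d=O(\epsilon),\qquad \hat w=O(\epsilon^2).$$

It remains to check the two steplengths. The point $z+d$ is interior, so the first primal trial is $\alpha=1$. On the segment from $z$ to $z+d$,

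$$\nabla^2m_\mu=B+\sum_jH_j\nabla^2H_j+\mu E^TY^{-2}E=K+O(\epsilon).$$

Since $d^TKd=-\nabla m_\mu(z)^Td$, it follows that

$$m_\mu(z+d)-m_\mu(z)=\big(\tfrac12+O(\epsilon)\big)\nabla m_\mu(z)^Td. \tag{10}$$

As $\rho<1/2$, the unit step is accepted for small $\epsilon$.

By (2), $\hat w\ge-C_1\epsilon\,w$ componentwise, for some constant $C_1$. Hence $\beta\ge1/(1+C_1\epsilon)$. So $1-\beta=O(\epsilon)$, and $(1-\beta)w+\beta\hat w=O(\epsilon^2)$. ■

Equation (10) also explains the restriction on $\rho$: for $\rho>1/2$, every nonzero unit step near the solution is rejected. We can now complete the main result.

**Theorem 7** *Assume A.1 to A.4 and $\rho<1/2$, and consider the algorithm of Section 3.1.*

*(i) For each equilibrium $z^*$, every run that starts in or enters a sufficiently small neighborhood of $(z^*,0)$ converges to $(z^*,0)$ Q-quadratically.*

*(ii) From any starting point, if $\liminf\|H(z_k)\|=0$, then the whole sequence $(z_k,w_k)$ converges Q-quadratically to $(z^*,0)$ for some equilibrium $z^*$.*

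*(iii) If every KKT point satisfies $H(z)=0$, the conclusion of (ii) holds from any starting point.*

**Proof.** If $z^*$ is an equilibrium, then $g(z^*)=0$, so $(z^*,0)$ is a KKT point. By A.2, $z^*$ is interior, and zero is therefore its only multiplier. By A.3, $J(z^*)$ has full column rank.

(i) Once $\epsilon_k\le\min\{\bar\epsilon,1/(2C)\}$, Lemma 6 and induction give $\epsilon_{j+1}\le C\epsilon_j^2\le\epsilon_j/2$ for all $j\ge k$.

(ii) By A.4, a subsequence of $z_k$ converges to an equilibrium. That point is interior and $\mu_k\to0$, so $V_k\to0$ along the subsequence. By (9), $f(z_k)\to0$ along the whole sequence. A KKT limit point supplied by Theorem 5 is therefore of the form $(z^*,0)$ with $H(z^*)=0$, and (i) applies.

(iii) Apply (i) to a KKT limit point supplied by Theorem 5. ■

**Remark 8** Theorems 5 and 7 remain true if the curvature test (7) is retained, provided that every line search ends. In Lemma 4, an accepted step $\alpha_k\le a$ satisfies, by (7) and (8),

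$$\frac{1-\eta}{M}\|d_k\|^2\le\big(\nabla m_{\mu_k}(z_{k+1})-\nabla m_{\mu_k}(z_k)\big)^Td_k\le L\alpha_k\|d_k\|^2 ,$$

so the steplengths are again bounded away from zero. In Lemma 6, $\nabla m_\mu(z+d)^Td=O(\epsilon)\|d\|^2$, so the unit step also passes (7).
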